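# On the Communication Needed to Improve on Majority Rule below Its Threshold for Perfect Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Majority Rule sets each weight of a binary perceptron from one coordinate of the examples, with no communication between weights. Fang and Venkatesh showed that it identifies the target once the number $m$ of uniform examples passes $\pi n\log n$. We determine, within a polylogarithmic factor, how many bits each weight must be allowed to broadcast in order to succeed with fewer examples. Let $n$ be odd, let the target be uniformly random, and let $C_0n\le m\le\pi n(\log n-\log\log n)$, where $C_0$ is a large constant. Put $\beta=ne^{-m/(2\pi n)}$. If no weight may send more than $\beta/\log^3n$ bits, then every interactive protocol gets asymptotically at least as many weights wrong as Majority Rule does, and is inconsistent on the examples, with probability tending to one. With $O(\beta)$ bits per weight the target can be identified exactly. At $m=\gamma\pi n\log n$, the budget required per weight is therefore $n^{1-\gamma/2+o(1)}$ for fixed $0<\gamma<1$, while it is zero for $\gamma>1$.

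## 1 INTRODUCTION

### 1.1 Majority Functions and Local Learning

Let $\mathbb B=\{-1,1\}$ and let $n$ be odd. A target $\mathbf w$ is drawn uniformly from $\mathbb B^n$. Examples $\mathbf u^1,\dots,\mathbf u^m$ are then drawn independently and uniformly from $\{\mathbf u\in\mathbb B^n:\langle\mathbf w,\mathbf u\rangle>0\}$. Uniform labeled examples take this form after multiplication by their labels. A vector $\hat{\mathbf w}\in\mathbb B^n$ is *consistent* if $\langle\hat{\mathbf w},\mathbf u^\alpha\rangle>0$ for every $\alpha$.

Majority Rule [17], also called the clipped Hebb rule [9], outputs $\operatorname{sgn}\sum_\alpha\mathbf u^\alpha$, with ties sent to $+1$. Fang and Venkatesh [8] located its threshold for exact identification at $m=\pi n\log n$. (Logarithms are natural.) They single out two of its features. It is *local*, since weight $j$ uses only the column $(u_j^1,\dots,u_j^m)$. It is also *homogeneous*, since all weights are treated alike.

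Far fewer examples determine the target: $O(n)$ are enough [4]. For Gaussian examples, the analysis of Barbier et al. [2] places the transition to perfect generalization of message passing near $1.49n$. Such algorithms require every weight to contribute to the neuron's potential on every example. We ask how much of this exchange is necessary. Each weight keeps its own column, and all weights receive the same allowance of bits to broadcast. The answer has three features.

- Up to a polynomially large allowance, communication does not remove even one percent of the errors of Majority Rule.
- A polylogarithmic factor more removes all of them.
- As the ratio $m/(\pi n\log n)$ increases to 1, the exponent of the required allowance decreases only to $1/2$. Beyond 1, no communication is needed.

The lower bounds for distributed estimation of Shamir [16] and Braverman et al. [5] concern parties whose data are independent given the parameter. Our columns are dependent given the target, and this dependence is the only reason that communication helps. For data split by coordinate, Hadar et al. [12] determine the cost of estimating a correlation between two parties, and Chen and Zhang [6] obtain the minimax order of communication for high-dimensional linear regression. These results do not address the present question. We know of no earlier tradeoff between sample size and interactive communication for identifying a Majority function from its columns.

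### 1.2 Protocols and the Corrected Majority Rule

A *protocol* is a finite binary tree. Each internal node belongs to one weight, which writes a bit on a public board as a function of its column. The bit selects the next node. At a leaf, weight $j$ outputs $\hat w_j$ as a function of the board and its column. The protocol has *budget* $B$ if no weight writes more than $B$ bits on any path. Public and private coins are allowed, and neither computation nor the number of rounds is restricted. Majority Rule has budget zero.

The following protocol, the *Corrected Majority Rule*, has budget $r$. Put
$$b=2^{1-n}\binom{n-1}{(n-1)/2}.$$

1. Apply Majority Rule to the first $m-r$ examples, obtaining $\tilde{\mathbf w}$.
2. For each of the last $r$ examples, weight $j$ writes $\tilde w_ju_j^\alpha$. This reveals the set $\mathcal A$ of these examples that $\tilde{\mathbf w}$ misclassifies.
3. Weight $j$ outputs $\hat w_j=\operatorname{sgn}\bigl(\tilde w_j+\frac{2}{br}\sum_{\alpha\in\mathcal A}u_j^\alpha\bigr)$.

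The last step is a batch perceptron update of the kind used in binary iterative hard thresholding [14]. Our main point is that no protocol does much better.

Let $d(\cdot,\cdot)$ denote Hamming distance, and let $y$ be the expected number of weights that Majority Rule gets wrong. Define
$$\kappa=ne^{-m/(\pi n)},\qquad \beta=\sqrt{n\kappa}=ne^{-m/(2\pi n)}.$$

**Theorem 1** *There are absolute constants $C_0,C_1,C_2$ with the following property. Fix $0<\lambda<1$, let $n\to\infty$ through odd integers, and suppose that*
$$C_0n\le m\le\pi n(\log n-\log\log n).$$

*(a) For any protocols with budget $B\le\beta/\log^3n$,*
$$\mathbf P\{d(\hat{\mathbf w},\mathbf w)\le(1-\lambda)y\}\to0\quad\text{and}\quad\mathbf P\{\hat{\mathbf w}\text{ is consistent}\}\to0.$$

*(b) There are protocols with budget at most $C_1\beta$ for which $\mathbf P\{\hat{\mathbf w}=\mathbf w\}\to1$.*

*(c) If also $m\ge3\pi n\log\log n$, the Corrected Majority Rule with $r=\lceil C_2\beta\log n\rceil$ satisfies $\mathbf P\{\hat{\mathbf w}=\mathbf w\}\to1$. It uses $O(nm)$ arithmetic operations.*

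The protocol in part (b) uses exhaustive search. The scale $\beta$ can be anticipated as follows. Majority Rule leaves roughly $\kappa$ weights in doubt. An example says something about them only if the other weights put it within about $\sqrt\kappa$ of the threshold, which has probability about $\sqrt{\kappa/n}$. Collecting $\kappa$ useful examples by inspection thus takes $\sqrt{n\kappa}$ trials, each costing one bit per weight. The work in part (a) is to show that interaction offers no substantially cheaper way of learning about these examples.

## 2 PROOF

Throughout, $n$ is large, $n\le m\le\pi n\log n$, and $c,C$ denote positive absolute constants that may change from line to line. Relative entropy is written $D(\cdot\|\cdot)$. For lower bounds we may fix the coins of the protocol and so take it to be deterministic.

### 2.1 Dependencies

For $a\in[-1,1]^N$, let $\mu_a$ be the law of $N$ independent signs with means $a_j$. Write $\mu=\mu_0$ and $S(x)=\sum_jx_j$.

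Set $X_j^\alpha=w_ju_j^\alpha$. The matrix $X$ is independent of $\mathbf w$. Its rows $X^\alpha$ are independent with law $P=\mu(\,\cdot\mid S>0)$. Each entry has mean $b$, where
$$b^2=\frac2{\pi n}\bigl(1+O(1/n)\bigr),\qquad b^2\le\frac1n.$$
Let $\theta=\operatorname{artanh}b$, and let $z(x)$ be the sum of the entries of a column $x\in\mathbb B^m$. A single column $X_j$ takes the value $x$ with probability
$$2^{-m}(1-b^2)^{m/2}e^{\theta z(x)}.\tag{1}$$
Hence Majority Rule is the Bayes rule for one weight given its own column. Its error probability $q=y/n$ satisfies
$$2q=\mathbf E\min\{1,e^{-2\theta z(X_j)}\}=(1-b^2)^{m/2}\,\mathbf E_\mu e^{-\theta|z|}.\tag{2}$$
The usual estimates for central binomial probabilities show that the last expectation has order $1/(\theta\sqrt m)$. In agreement with [8], therefore,
$$y=\Theta\bigl(\kappa\sqrt{n/m}\bigr).\tag{3}$$
In the range of the theorem, $\kappa\ge\log n$ and $y\to\infty$.

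We use two classical comparisons. Let $H$ count the successes in $n$ independent trials with probabilities $p_j$ of average $\bar p$, and let $H'$ be binomial with parameters $n,\bar p$.

- Hoeffding [13]: $\mathbf P\{H\le t\}\ge\mathbf P\{H'\le t\}$ for every integer $t\ge n\bar p$.
- Ehm [7]: for $0<\bar p<1$, the total variation distance between $H$ and $H'$ is at most $\sum_j(p_j-\bar p)^2/\bigl((n+1)\bar p(1-\bar p)\bigr)$.

Our first claim is an inequality of Brascamp–Lieb type. Such inequalities are known on slices of the cube with exponent 2 [3]. For the half cube we need an exponent much closer to 1. Define $p$ by $1-1/p=56/n$.

**Claim 1:** For any nonnegative functions $\phi_j$ on $\mathbb B^m$,
$$\mathbf E\prod_{j=1}^n\phi_j(X_j)\le\prod_{j=1}^n\bigl(\mathbf E\,\phi_j(X_j)^p\bigr)^{1/p}.$$
This holds for every number of rows. If all $\phi_j\le1$, the right side is at most $\prod_j(\mathbf E\phi_j)^{1/p}$.

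PROOF: First take one row. By scaling, assume $\phi_j(x)=1+a_jx$ with $|a_j|\le1$. The left side is then $2\mu_a(S>0)$.

Let $g(s)=\mu_{(s,\dots,s)}(S>0)$. Its derivative $\frac{nb}2(1-s^2)^{(n-1)/2}$ is a log-concave density on $[-1,1]$, so $g$ is log-concave. The tangent to $\log g$ at zero gives $2g(s)\le e^{nbs}$.

Let $\bar a$ be the average of the $a_j$. We have
$$\mu_a(S>0)\le g(\bar a)\,e^{6\|a\|^2/n},$$
as three cases show.

- If $\bar a\le-1/n$, use Hoeffding's comparison with $t=(n-1)/2$.
- If $-1/n<\bar a\le1/2$, Ehm's bound gives $\mu_a(S>0)\le g(\bar a)+4\|a\|^2/(3n)$, and $g(\bar a)\ge(1-b)/2\ge1/4$.
- If $\bar a>1/2$, the right side is at least $e^{3/2}/2>1$.

Thus
$$2\mu_a(S>0)\le\prod_j\exp(ba_j+6a_j^2/n).\tag{4}$$

Now let $x$ be a single sign of mean $b$, and let $|s|\le1$. Reweighting its law by $1+sx$ moves the mean by $|s|(1-b^2)/(1+sb)\ge|s|/2$. By Pinsker's inequality, the new law has relative entropy at least $s^2/8$ from the old one. Jensen's inequality under the new law gives
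$$\frac1p\log\mathbf E(1+sx)^p\ge\log(1+sb)+\Bigl(1-\frac1p\Bigr)\frac{s^2}8\ge sb+\frac{6s^2}n.$$
Together with (4), this proves the case of one row.

For several rows, apply that case to the last row with the others fixed. Then apply induction to the functions $(\mathbf E_{\text{last row}}\phi_j^p)^{1/p}$. ∎

Applying a hypercontractive inequality to each transcript is a known method for two parties [11]. With Claim 1 it gives a first lower bound.

**Claim 2:** Fix $0<\lambda<1$. For large $n$, a protocol that writes at most $B_{\rm tot}$ bits in all satisfies
$$\mathbf P\{d(\hat{\mathbf w},\mathbf w)\le(1-\lambda)y\}\le\exp\bigl(39B_{\rm tot}/n-\lambda^2y/3\bigr).$$

PROOF: Write $d=d(\hat{\mathbf w},\mathbf w)$. Let $\bar{\mathbf E}$ refer to the model in which the columns of $X$ are independent with law (1). For fixed $\mathbf w$, the indicator of a leaf times $e^{-\lambda d}$ is a product of functions of single columns with values in $[0,1]$. Apply Claim 1, sum over the leaves, and average over $\mathbf w$. Hölder's inequality gives
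$$\mathbf Ee^{-\lambda d}\le2^{56B_{\rm tot}/n}\bigl(\bar{\mathbf E}e^{-\lambda d}\bigr)^{1/p}.$$

In the independent model, the $w_j$ are independent given the examples. Any guess for $w_j$ errs with conditional probability at least $q_j$, the smaller of its two posterior probabilities. The $q_j$ are independent with mean $q$. Hence
$$\bar{\mathbf E}e^{-\lambda d}\le\bigl(1-q(1-e^{-\lambda})\bigr)^n\le e^{-y(\lambda-\lambda^2/2)}.$$
Markov's inequality finishes the proof, since $p\to1$. ∎

Claim 2 forces a budget of order $y$. To reach $\sqrt{ny}$, we must isolate the doubtful weights.

### 2.2 The Doubtful Weights

In this subsection and the next, fix $\mathbf w$, a protocol of budget $B$, and an integer $k$ with
$$k\to\infty,\qquad k=o(n/\log n).\tag{5}$$
A small absolute constant $\epsilon_0$ will be chosen in Section 2.3. Given $X$, *flag* each weight $j$ independently with probability $\epsilon(X_j)$, where
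$$\epsilon(x)=\epsilon_0\min\{1,e^{-2\theta z(x)}\}.$$
By (2), a weight is flagged with probability $\bar\epsilon=2\epsilon_0q$. The product of (1) and $\epsilon(x)$ is an even function of $x$. Thus a flagged column, taken alone, says nothing about its weight. This is the standard representation of a symmetric channel through erasures.

For the analysis we extend the protocol at both ends. At the start, weights $1,2,\dots$ announce whether they are flagged, until $k$ flags have appeared or everyone has spoken. If $k$ flags appear, call the transcript *complete* and let $K$ be the set of these $k$ weights. Otherwise, form $K$ by padding the flagged set to size $k$ by a fixed rule. The original protocol then runs, ignoring the announcements. Finally, each weight writes its output.

Let $\Pi$ be the whole transcript. Each weight writes at most $B+2$ bits, and
$$\mathbf P\{\Pi=\sigma\mid X\}=\prod_j\phi_j^\sigma(X_j),\qquad0\le\phi_j^\sigma\le1,$$
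where $\phi_j^\sigma$ is the product of the probabilities of the moves of weight $j$ along $\sigma$. The same factorization holds for reaching any node. For a set $J$ of weights, put $\Phi_J^\sigma=\prod_{j\in J}\phi_j^\sigma(X_j)$. Then, for every $X$,
$$\sum_\sigma\Phi_{J^c}^\sigma\le2^{|J|(B+2)}.\tag{6}$$
Indeed, if the weights in $J$ write fair coin tosses instead, $\sigma$ has probability at least $2^{-|J|(B+2)}\Phi_{J^c}^\sigma$.

For a row $x$, let $V=\sum_{j\in K}x_j$ and $T=\sum_{j\notin K}x_j$. Set
$$L=4\sqrt{k\log n},\qquad\delta=L/\sqrt n=o(1).$$
The *record* of the row is
$$\xi=\begin{cases}\circ,&\text{if }T>L\text{ and }V\ge-L,\\(T,V),&\text{otherwise.}\end{cases}$$
For a fixed set $K$ of size $k$, let $\zeta$ be the law of $\xi$ under $P$. It does not depend on which set is used.

Each value of $\xi$ describes a product set contained in the half cube. Consequently, for fixed $K$, the columns in $K$ are independent of the other columns given the records $\boldsymbol\xi=(\xi^1,\dots,\xi^m)$. Define
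$$\Lambda(\sigma)=D\bigl(\operatorname{Law}(\boldsymbol\xi\mid\Pi=\sigma)\,\big\|\,\zeta^{\otimes m}\bigr),$$
with $K$ the set specified by $\sigma$.

**Claim 3:** For each transcript of positive probability,
$$\mathbf P\{\Pi=\sigma\}\le e^{\Lambda(\sigma)}\;\mathbf E\Phi_K^\sigma\;\mathbf E\Phi_{K^c}^\sigma.$$

PROOF: Hold $K$ fixed. Let $f_1=\mathbf E[\Phi_K^\sigma\mid\boldsymbol\xi]/\mathbf E\Phi_K^\sigma$, and define $f_2$ likewise for $K^c$. These are probability densities relative to $\zeta^{\otimes m}$. By conditional independence, the law $\nu$ of $\boldsymbol\xi$ given $\Pi=\sigma$ has density
$$f_1f_2\;\mathbf E\Phi_K^\sigma\,\mathbf E\Phi_{K^c}^\sigma\big/\mathbf P\{\Pi=\sigma\}.$$
Take logarithms and integrate against $\nu$ to get
$$\log\frac{\mathbf P\{\Pi=\sigma\}}{\mathbf E\Phi_K^\sigma\,\mathbf E\Phi_{K^c}^\sigma}=\mathbf E_\nu\log f_1+\mathbf E_\nu\log f_2-\Lambda(\sigma).$$
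Each of the two expectations is at most $\Lambda(\sigma)$, by Gibbs' inequality. ∎

### 2.3 Examples near the Hyperplane

We now show that $\Lambda$ is small on average. We begin with a single row. For $a\in[-1,1]^N$, put
$$R(a)=\frac1N\Bigl[\Bigl(\sum_ja_j\Bigr)^2+\|a\|^2\Bigr],$$
and let $f_a$ be the law of $S$ under $\mu_a$. The next claim uses the Krawtchouk expansion (cf. Roos [15]) and a bound on symmetric polynomials of the type proved by Gopalan and Yehudayoff [10].

**Claim 4:** If $R=R(a)\le1/50$, then
$$\sum_t\frac{(f_a(t)-f_0(t))^2}{f_0(t)}\le CR,\qquad\max_t|f_a(t)-f_0(t)|\le C\sqrt{R/N},$$
where $t$ ranges over the possible values of $S$.

PROOF: Assume $R>0$, and let $e_l$ be the $l$th elementary symmetric polynomial. Averaging $\prod_j(1+a_jx_j)$ over permutations of $x$ gives
$$\frac{f_a(S(x))}{f_0(S(x))}=\sum_le_l(a)e_l(x)\Big/\binom Nl.$$
By orthogonality, the first quantity in the claim equals $\sum_{l\ge1}e_l(a)^2/\binom Nl$. For complex $\omega$,
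$$\Bigl|\prod_j(1+\omega a_j)\Bigr|\le\exp\Bigl(|\omega|\Bigl|\sum_ja_j\Bigr|+\tfrac12|\omega|^2\|a\|^2\Bigr).$$
Cauchy's estimate on $|\omega|=\sqrt{l/(NR)}$ yields $e_l(a)^2\le(e^3NR/l)^l$. Since $\binom Nl\ge(N/l)^l$, the sum is at most $\sum_{l\ge1}(e^3R)^l\le CR$.

For the second bound, consider the polynomial
$$F(\omega)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-it\psi}\prod_j(\cos\psi+i\omega a_j\sin\psi)\,d\psi.$$
It satisfies $F(0)=f_0(t)$ and $F(1)=f_a(t)$. On the disc $|\omega|\le1/(2\sqrt R)$, the squared modulus of the product is at most $\exp(-\frac34N\sin^2\psi+\sqrt N|\sin\psi|)$. Thus $|F|\le C/\sqrt N$ on that disc. Apply the Schwarz lemma to $F-F(0)$. ∎

For $a\in[-1,1]^n$, let $a_K$ be its restriction to $K$, and put
$$\rho(a)=R(a)+R(a_K).$$
Let $\zeta_a$ be the law of $\xi$ under $\mu_a(\,\cdot\mid S>0)$. Choose an absolute constant $\rho_0>0$ small enough for the next two claims, and then set $\epsilon_0=\sqrt{\rho_0}/6$.

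**Claim 5:** If $\rho=\rho(a)\le2\rho_0$, then
$$D(\zeta_a\|\zeta)\le C\delta\rho+Cn^{-6},\qquad\mathbf E_{\zeta_a}\log\frac1{\zeta(\xi)}\le C\delta\log n.$$

PROOF: We have $R(a_{K^c})\le4\rho$, so Claim 4 applies to $S$, $T$ and $V$. In particular, $2\mu_a(S>0)=1+O(\sqrt\rho)$. The relative entropy is the sum over records of $\zeta\cdot(s\log s-s+1)$, where $s=\zeta_a/\zeta$. Also $s\log s-s+1\le(s-1)^2$. There are three kinds of record.

*Records $(t,v)$ with $|t|\le L$.* Here $\mu(T=t)\ge c/\sqrt n$, so the second bound of Claim 4 gives
$$\frac{\zeta_a(t,v)}{\zeta(t,v)}=\bigl(1+O(\sqrt\rho)\bigr)\frac{\mu_a(V=v)}{\mu(V=v)}.$$
We have $\zeta(t,v)=2\mu(T=t)\mu(V=v)$ and $\mu(|T|\le L)\le C\delta$. The first bound of Claim 4, applied to $V$, shows that the sum of $\zeta\cdot(s-1)^2$ over these records is at most $C\delta\rho$.

*Records $(t,v)$ with $|t|>L$.* These have $|v|>L$. The mean of $V$ under $\mu_a$ is at most $\sqrt k$ in absolute value. By the Chernoff–Hoeffding bound, these records have total mass at most $Cn^{-7}$ under both $\zeta$ and $\zeta_a$. Every possible record has $\zeta\ge2^{-n}$, so they contribute at most $Cn^{-6}$.

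*The record $\circ$.* The preceding estimates and the Cauchy–Schwarz inequality give $|\zeta_a(\circ)-\zeta(\circ)|\le C\delta\sqrt\rho+Cn^{-7}$. Since $\zeta(\circ)\ge1/2$, its contribution is at most $C\delta^2\rho+Cn^{-14}$.

This proves the first assertion. Moreover, $\zeta_a$ puts mass at most $C\delta$ on the records other than $\circ$, which number at most $(n+1)^2$. As $\delta\ge n^{-1/2}$, its entropy is at most $C\delta\log n$. Adding entropy and relative entropy proves the second assertion. ∎

To treat one row at a time, we make the entries of the other rows conditionally independent. This device comes from Bar-Yossef et al. [1]. Here it requires a slight change of distribution.

Draw $x$ from $P$, and independently draw a uniform set $I$ of $s_0=\lfloor n/(20\log n)\rfloor$ coordinates. If $\sum_{j\notin I}x_j\ge\sqrt n$, let the *mask* $M$ be $x$ with the coordinates in $I$ left blank. Otherwise let $M=x$. Fill the blanks with fresh fair signs. Denote the joint law of the mask and the filled row by $P'$, and its expectation by $\mathbf E'$. Given $M$, the entries of the filled row are independent.

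**Claim 6:** The filled row is within $n^{-10}$ of $P$ in total variation. If $R(a)\le2\rho_0$, then for every $j$,
$$\mathbf E'\Bigl[\mathbf 1\{j\text{ is blank}\}\prod_i(1+a_ix_i)\Bigr]\ge\frac c{\log n}.$$

PROOF: Given a mask with blanks, the original entries in $I$ are fair signs conditioned on an event of probability at least $1-e^{-n/(2s_0)}\ge1-n^{-10}$. This proves the first assertion.

The probability that the filled row is $x$ and that $j$ is blank equals $(s_0/n)2^{-n}h(x)$, where $h(x)$ is the average over $I\ni j$ of
$$2\cdot\mathbf 1\Bigl\{\sum_{i\notin I}x_i\ge\sqrt n\Bigr\}\;\mu\Bigl\{x'\in\mathbb B^I:\sum_{i\in I}x_i'>-\sum_{i\notin I}x_i\Bigr\}.$$
The function $h$ takes values in $[0,2]$ and depends only on $\sum_{i\ne j}x_i$. By the central limit theorem, $\mathbf E_\mu h\ge1/4$ for large $n$. Claim 4, applied to the coordinates other than $j$, gives $|\mathbf E_{\mu_a}h-\mathbf E_\mu h|\le C\sqrt{\rho_0+1/n}\le1/8$. The expectation in the claim is $(s_0/n)\mathbf E_{\mu_a}h\ge s_0/(8n)$. ∎

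In the *masked model*, all rows and their masks are drawn independently from $P'$. We keep the notation $\mathbf E'$ for this model. Fix a row $\alpha$, and let $W$ consist of the earlier rows and the later masks.

Given $W$ and $X^\alpha=x$, the columns are independent. The probability that the extended protocol reaches a node $\tau$ therefore has the form
$$Q_W(\tau)\prod_j\bigl(1+a_j(\tau)x_j\bigr),\qquad|a_j(\tau)|\le1.\tag{7}$$
Here $Q_W$ is the law of the path when $x$ is uniform on the whole cube. We suppress the dependence of $a$ on $\alpha$ and $W$. One step changes only the coordinate of $a$ that belongs to the speaker. For each $x$, the product in (7) is a likelihood ratio, and hence a martingale under $Q_W$. Taking Fourier coefficients in $x$ shows that $a_i(\tau)a_j(\tau)$ is a martingale whenever $i\ne j$.

Consider the node at which the announcements end. Changing one entry of a column changes $\epsilon$ by a factor of at most $e^{4\theta}$. So at this node $|a_j|\le\tanh2\theta\le2b$ if $j$ announced a flag, and $|a_j|\le5\epsilon_0b\le2b$ otherwise. It follows that
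$$\Bigl|\sum_{j\in K}a_j\Bigr|\le\frac{2k}{\sqrt n},\qquad\rho(a)\le25\epsilon_0^2+o(1)<\rho_0.\tag{8}$$

Let $\tau_\alpha$ be the first later node at which $\rho(a)\ge\rho_0$, or the leaf if there is no such node. One step changes $\sqrt\rho$ by $O(k^{-1/2})$. Hence $\rho_\alpha:=\rho(a(\tau_\alpha))\le2\rho_0$.

**Claim 7:**
$$\sum_{\alpha=1}^m\mathbf E_W\mathbf E_{Q_W}\,\rho_\alpha\le C(B+k+\log n)\log n.$$

PROOF: Put $c_j=1/n+\mathbf 1\{j\in K\}/k$, so that $\sum_jc_j=2$. Apply optional stopping to $\sum_{i\ne j}a_ia_j$, starting at the root. Apply it also to the corresponding sum over $K$, starting at the end of the announcements, where $K$ is known. By (8),
$$\mathbf E_{Q_W}\rho_\alpha\le2\,\mathbf E_{Q_W}\sum_jc_ja_j(\tau_\alpha)^2+\frac{4k}n.\tag{9}$$

Let $I_j^\alpha$ indicate that entry $j$ of row $\alpha$ is blank. Formula (7) and Claim 6 give
$$\mathbf E_W\mathbf E_{Q_W}\bigl[c_ja_j(\tau_\alpha)^2\bigr]\le C\log n\;\mathbf E'\bigl[c_jI_j^\alpha a_j(\tau_\alpha)^2\bigr].\tag{10}$$
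When $I_j^\alpha=1$, the number $a_j(\tau)$ is the conditional mean of $X_j^\alpha$ given all the masks, the earlier rows, and the path to $\tau$. By Jensen's inequality, the right side of (10) does not decrease when $\tau_\alpha$ is replaced by the leaf $\Pi$.

Now condition on the collection $\mathbf M$ of all masks and on $\Pi=\sigma$. The columns remain independent. Put $\ell_j=\mathbf E'[\phi_j^\sigma(X_j)\mid\mathbf M]$. The blank entries of column $j$ have density at most $1/\ell_j$ relative to fair signs, so their relative entropy is at most $\log(1/\ell_j)$. The chain rule and Pinsker's inequality yield
$$\sum_\alpha I_j^\alpha\,\mathbf E'\bigl[a_j(\Pi)^2\mid\mathbf M,\Pi\bigr]\le2\log(1/\ell_j).\tag{11}$$

Given $\mathbf M$, the transcript $\sigma$ has probability $\prod_i\ell_i$. Thus (6), with $J=\{j\}$, gives $\mathbf E'(1/\ell_j)\le2^{B+2}$. Consequently
$$\mathbf E'\sum_jc_j\log\frac1{\ell_j}\le2\,\mathbf E'\log\sum_j\frac1{\ell_j}\le2\log\bigl(n2^{B+2}\bigr).$$
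Combine this with (9)–(11) and $4km/n\le4\pi k\log n$. ∎

**Claim 8:** Under (5),
$$\mathbf E\Lambda(\Pi)\le C\sqrt{k/n}\,(B+k+\log n)\log^{5/2}n.$$

PROOF: By the chain rule and convexity, $\mathbf E\Lambda(\Pi)\le\sum_\alpha D_\alpha$, where
$$D_\alpha=\mathbf E\,D\bigl(\operatorname{Law}(\xi^\alpha\mid\Pi,X^1,\dots,X^{\alpha-1})\,\big\|\,\zeta\bigr).$$
Consider the hybrid model in which row $\alpha$ has law $P$ and the other rows come from $P'$. By Claim 6, its matrix is within $n^{-8}$ of $X$ in total variation. Let $D_\alpha'$ be the expectation of $D(\operatorname{Law}(\xi^\alpha\mid\Pi,W)\|\zeta)$ in the hybrid model.

We first check that
$$D_\alpha\le D_\alpha'+2n^{-3}.\tag{12}$$
Let $\Gamma$ be the density, relative to $\zeta$, of the conditional law in the definition of $D_\alpha$. Set $\Gamma=1$ on conditions of probability zero. The function $f=\log(\Gamma+n^{-3})$ satisfies $|f|\le n$ and $D_\alpha\le\mathbf Ef$. Passing to the hybrid model changes its mean by at most $2n^{-7}$. The inequality $\mathbf E_\nu f\le D(\nu\|\zeta)+\log\mathbf E_\zeta e^f$ bounds the new mean by $D_\alpha'+n^{-3}$. This proves (12).

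In the hybrid model, (7) shows that, given $W$, a node $\tau$ is reached with probability at most $2Q_W(\tau)$. It also shows that $\xi^\alpha$ has law $\zeta_{a(\tau_\alpha)}$ given $W$ and $\tau_\alpha$. There are two cases.

- If $\rho_\alpha<\rho_0$, then $\tau_\alpha=\Pi$, and the first bound of Claim 5 applies.
- If $\rho_\alpha\ge\rho_0$, bound the relative entropy at the leaf by the conditional mean of $\log(1/\zeta(\xi^\alpha))$. Averaged over the leaves below $\tau_\alpha$, this is at most $C\delta\log n$, by the second bound of Claim 5.

Since $\rho_0$ is an absolute constant, the two cases give
$$D_\alpha'\le C\delta\log n\;\mathbf E_W\mathbf E_{Q_W}\rho_\alpha+Cn^{-6}.$$
Sum over $\alpha$, and use (12), Claim 7 and $\delta=4\sqrt{k\log n/n}$. ∎

### 2.4 The Lower Bound

We prove the first assertion of part (a). If $B\le\lambda^2y/200$, it follows from Claim 2 with $B_{\rm tot}=nB$. Passing to a subsequence, we may therefore assume $B>\lambda^2y/200$. Implied constants in this subsection may depend on $\lambda$.

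Put
$$\eta=\lambda/3,\qquad k=\lfloor2(1-\eta)\epsilon_0y\rfloor.$$
Then $k\to\infty$ and $k=O(B)=O(n/\log^3n)$, so (5) holds. By (3), $\sqrt{nk}\ge c\beta\log^{-1/4}n$. Also $\beta\ge\sqrt n$. Claim 8 now gives, uniformly in $\mathbf w$,
$$\frac{\mathbf E\Lambda(\Pi)}k=O\bigl(\log^{-1/4}n\bigr)\to0.\tag{13}$$

Let $G$ be the set of pairs $(\mathbf w,\sigma)$ such that $\sigma$ is complete and its output differs from $\mathbf w$ in at most $(1-\eta)k/2$ coordinates of $K$.

**Claim 9:** $\mathbf P\{(\mathbf w,\Pi)\in G\}\to0$.

PROOF: For a complete transcript $\sigma$, define
$$H_{\mathbf w}(\sigma)=\mathbf E\Phi_{K^c}^\sigma\prod_{j\in K}\mathbf E\phi_j^\sigma(X_j).$$
This is the probability of $\sigma$ when the columns in $K$ are replaced by independent columns with law (1).

For $j\in K$ we have $\phi_j^\sigma(x)=\epsilon(x)\mathbf 1\{w_jx\in A_j\}$, where the set $A_j$ depends only on $\sigma$. The product of (1) and $\epsilon(x)$ is even in $x$. Hence $H_{\mathbf w}(\sigma)$ does not depend on the coordinates of $\mathbf w$ in $K$.

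Next we bound the total mass of $H_{\mathbf w}$. Fix $K$, with largest element $t$. The complete transcripts that specify $K$ have mass
$$\bar\epsilon^{\,k}\;\mathbf E\prod_{j<t,\ j\notin K}\bigl(1-\epsilon(X_j)\bigr)\le\bar\epsilon^{\,k}(1-\bar\epsilon)^{(t-k)/p}\le\bar\epsilon^{\,k}(1-\bar\epsilon/p)^{t-k},$$
by Claim 1. There are $\binom{t-1}{k-1}$ such sets $K$. Summing the negative binomial series shows that the total mass is at most $p^k$.

For each $\sigma$, the Chernoff–Hoeffding bound shows that at most a fraction $e^{-\eta^2k/2}$ of the choices of $\mathbf w$ on $K$ put $(\mathbf w,\sigma)$ in $G$. Therefore
$$2^{-n}\sum_GH_{\mathbf w}(\sigma)\le p^ke^{-\eta^2k/2}.\tag{14}$$
Applying (6) to each possible $K$ also gives
$$2^{-n}\sum_G\mathbf E\Phi_{K^c}^\sigma\le\bigl(n2^{B+2}\bigr)^k.\tag{15}$$

By Claims 3 and 1,
$$\mathbf P\{\Pi=\sigma\mid\mathbf w\}\le e^{\Lambda(\sigma)}H_{\mathbf w}(\sigma)^{1/p}\bigl(\mathbf E\Phi_{K^c}^\sigma\bigr)^{1-1/p}.$$
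Hölder's inequality, with (14) and (15), now yields
$$\mathbf P\{(\mathbf w,\Pi)\in G,\ \Lambda\le\eta^2k/4\}\le e^{\eta^2k/4}\bigl(p^ke^{-\eta^2k/2}\bigr)^{1/p}\bigl(n2^{B+2}\bigr)^{56k/n}.$$
Since $B=o(n)$, the right side is $\exp(-\eta^2k/4+o(k))$. Finally, $\mathbf P\{\Lambda>\eta^2k/4\}\to0$ by (13) and Markov's inequality. ∎

It remains to pass from $K$ to all the weights. Let $N_f$ be the total number of flags, announced or not. Its mean is $n\bar\epsilon=2\epsilon_0y$. Claim 1 gives
$$\mathbf Ee^{-\eta N_f}\le\exp\bigl(-n\bar\epsilon(1-e^{-\eta})/p\bigr).$$
Thus $\mathbf P\{N_f<k\}\le e^{-\eta^2n\bar\epsilon/3}\to0$, and the transcript is complete with probability tending to one.

Condition on any $(\mathbf w,X)$ for which the protocol makes at most $(1-3\eta)y$ errors. The output does not depend on the flags. So the number of flagged errors has mean and variance at most $(1-3\eta)\epsilon_0y$. On the other hand,
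$$(1-\eta)k/2\ge(1-2\eta)\epsilon_0y-1.$$
By Chebyshev's inequality, there are at most $(1-\eta)k/2$ flagged errors, except with probability $O(1/y)$. Hence
$$\mathbf P\{d(\hat{\mathbf w},\mathbf w)\le(1-\lambda)y\}\le\mathbf P\{(\mathbf w,\Pi)\in G\}+o(1)\to0.$$
This is the first assertion of part (a). The second follows from it and the uniqueness statement in Claim 10 below.

### 2.5 Perfect Generalization

Uniqueness from linearly many examples is due to Baum and Lyuu [4]. We include the short argument because we need its estimate again.

**Claim 10:** A vector at distance $d\ge1$ from $\mathbf w$ misclassifies a random example with probability between $c\sqrt{d/n}$ and $C\sqrt{d/n}$. If $m\ge C_0n$ and $C_0$ is large enough, then $\mathbf w$ is the only consistent vector with probability tending to one.

PROOF: The probability of misclassification is $\mu(|T|<|V|)$, where $V$ and $T$ are independent sums of $d$ and $n-d$ fair signs. They have opposite parities. Given $|V|=v\ge1$, the event $|T|<v$ therefore has probability at least $c\min(1,v/\sqrt n)$. Also $|V|\ge\sqrt d/2$ with probability at least $c$. This gives the lower bound. For $d\le n/2$, the probability is at most $C\,\mathbf E|V|/\sqrt n\le C\sqrt{d/n}$. For larger $d$ the upper bound is trivial.

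Since $\log s\le\sqrt s$, we have $\binom nd\le(en/d)^d\le\exp\sqrt{end}$. The expected number of other consistent vectors is thus at most
$$\sum_{d\ge1}\exp\bigl((\sqrt e-cC_0)\sqrt{nd}\bigr)\to0.\qquad∎$$

**Claim 11:** Part (b) of the theorem holds.

PROOF: Let $r=\lceil C_3\beta\rceil$ for a large constant $C_3$. Choose $C_0$ afterwards, large enough that $r\le n\le m/2$. Each weight writes its entries in the last $r$ examples, followed by the sum of its other entries. This takes $r+O(\log n)\le C_1\beta$ bits. Among the vectors $\mathbf v$ consistent with the last $r$ examples, output one that maximizes $\langle\mathbf v,\sum_{\alpha\le m-r}\mathbf u^\alpha\rangle$.

Let $z_j=\sum_{\alpha\le m-r}X_j^\alpha$. If the output differs from $\mathbf w$ exactly on a set $J$ of size $d\ge1$, then $\sum_{j\in J}z_j\le0$. By Claim 1, this inequality has probability at most
$$\mathbf E\prod_{j\in J}e^{-\theta z_j/p}\le(1-b^2)^{(m-r)d/(2p)}\le(2\kappa/n)^d.$$
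Independently, the competing vector must survive the last $r$ examples. By Claim 10, this has probability at most $\exp(-cC_3\sqrt{\kappa d})$.

Now $\binom nd(2\kappa/n)^d\le\exp\sqrt{2e\kappa d}$. For large $C_3$, the probability of failure is therefore at most $\sum_{d\ge1}e^{-\sqrt{\kappa d}}$. This tends to zero because $\kappa\to\infty$. ∎

**Claim 12:** Part (c) of the theorem holds.

PROOF: Here $\beta\le n/\log^{3/2}n$, so $r=o(n)$. By (3), the expected number of errors in $\tilde{\mathbf w}$ is $O(\kappa\sqrt{n/m})=o(\kappa)$. Thus $d(\tilde{\mathbf w},\mathbf w)\le\kappa$ with probability tending to one. Condition on such a pair $\tilde{\mathbf w},\mathbf w$.

For a fresh example $\mathbf u$,
$$\mathbf E\bigl[u_j\mathbf 1\{\langle\tilde{\mathbf w},\mathbf u\rangle<0\}\bigr]=\tfrac12\mathbf E_\mu\bigl[x_j(1+\operatorname{sgn}\langle\mathbf w,x\rangle)(1-\operatorname{sgn}\langle\tilde{\mathbf w},x\rangle)\bigr]=\tfrac b2(w_j-\tilde w_j).$$
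So the quantity whose sign is taken in step 3 has mean exactly $w_j$.

By Claim 10, each of the $r$ independent terms $u_j^\alpha\mathbf 1\{\alpha\in\mathcal A\}$ has variance at most $C\sqrt{\kappa/n}$. An error in weight $j$ requires their sum to deviate from its mean by at least $br/2$. Bernstein's inequality bounds the probability of this by
$$2\exp\Bigl(-\frac{c\,b^2r^2}{r\sqrt{\kappa/n}+br}\Bigr)\le2e^{-cr/\beta}\le2n^{-2}$$
for large $C_2$. Take a union bound over $j$. The operation count is immediate from the description of the rule. ∎

This completes the proof of Theorem 1.

## 3 DISCUSSION

The constant $\pi$ in the upper threshold of [8] was obtained for one particular local rule. Theorem 1 shows that it is optimal for a much larger class. No protocol with a budget of $n^{1/2+o(1)}$ bits per weight lowers it. For a budget of $n^s$ bits, with $1/2<s<1$ fixed, the best possible threshold for exact identification is
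$$\bigl(2(1-s)+o(1)\bigr)\,\pi n\log n.$$
Majority Rule followed by a single correction attains this threshold with linearly many operations.

The theorem also limits algorithms that scan the data one column at a time. Suppose such an algorithm makes $t$ passes, carries $h$ bits from each column to the next, and emits $\hat w_j$ on its last visit to column $j$. It is then a protocol of budget $th$. In the range of the theorem, identifying the target with probability bounded away from zero requires $th>\beta/\log^3n$. In the range of part (c), two passes with $h=O(\beta\log^2n)$ suffice: the first accumulates $r$ potentials, and the second applies the correction.

Two questions remain. The first is the factor $\log^3n$ between parts (a) and (b). The second concerns unequal allowances, where only the total number of bits is charged. Claim 2 and part (b) place the total needed for identification between $cny$ and $C_1n\beta$. These bounds give $\Theta(n^2)$ when $C_0n\le m=O(n)$. At $m=\gamma\pi n\log n$ with $0<\gamma<1$, they leave the exponent of the total between $2-\gamma$ and $2-\gamma/2$.
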